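# Anticommuting Observables Are Cheaper to Estimate under Quantum Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under $\varepsilon$-quantum local differential privacy, one Pauli expectation can be estimated to accuracy $\beta$ from $\Theta(\varepsilon^{-2}\beta^{-2})$ privatized copies of a state. The Pauli-measurement mechanism needs $M$ times as many copies to serve $M$ observables. We ask whether the commutation relations among the observables affect this cost. For mechanisms with classical output they do not. For general mechanisms they change the dependence on both $M$ and $\varepsilon$. We show that $M$ pairwise anticommuting observables have optimal sample complexity $(\varepsilon^{-2}+\sqrt M/\varepsilon)\beta^{-2}$, up to a factor $O(\ln^3(2+\varepsilon^2M))$. The term $\sqrt M/\varepsilon$ is forced by complete positivity. It is attained, with pure privacy, by a mechanism built from alternating direct and free products of free groups. We also determine the cost of every Pauli family at sufficiently high privacy, and the cost of fermionic reduced density matrices up to logarithmic factors.

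## I. Introduction

In local differential privacy, each party randomizes its data before an analyst sees it. For classical data, the cost of estimating many expectations in this model is well understood. Estimating $M$ unrelated binary attributes multiplies the sample size by about $M/\varepsilon^2$ [2]. For a general list of linear queries, $M$ is replaced by a squared factorization norm [3]. In both cases the cost of privacy is $\varepsilon^{-2}$ times a quantity that does not involve $\varepsilon$.

In quantum local differential privacy (QLDP), the randomizer is a quantum channel [4], [5]. Optimal rates are known for binary hypothesis testing [6], [7] and for one scalar parameter [8], [9]. Optimal high-privacy mechanisms for classical inputs were found in [10]. Many-parameter estimation from classical measurement records was studied in [11], [12]. In [13] it was shown that QLDP channels on dimension $d$ break entanglement when $\varepsilon\le\ln\frac d{d-1}$.

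The closest earlier work is that of Nuradha, Bhalerao and Leditzky [1]. They proved that one Pauli expectation costs $\Theta(\ln(1/\eta)/(\varepsilon\beta)^2)$ copies, where $\eta$ is the failure probability. For $M$ observables they gave two mechanisms. The first measures a Pauli operator and randomizes the outcome, and its cost is linear in $M$. The second is a private classical shadow, whose bound for Pauli observables is cubic in $d$. Neither bound involves the commutation relations, and [1] has no lower bound that grows with $M$.

In this work, we ask *how the cost of serving $M$ observables with one private mechanism depends on whether they commute*. Two effects compete. Anticommuting observables cannot be measured together, which suggests that they are harder. They also cannot be large together, so reporting all of them may reveal little. We find that the second effect wins, and we determine by how much.

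### A. Main Contributions

**Anticommuting Observables:** Our main result (Theorem 13) is that $M$ pairwise anticommuting Pauli observables have sample complexity
$$\left(\frac1{\varepsilon^2}+\frac{\sqrt M}{\varepsilon}\right)\frac{\ln(1/\eta)}{\beta^2}$$
under $\varepsilon$-QLDP, up to a factor $O(\ln^3(2+\varepsilon^2M))$. For this problem, the methods of [1] give $\varepsilon^{-2}$ as a lower bound and $M\varepsilon^{-2}$ as an upper bound on the first factor. When $\varepsilon\le M^{-1/2}$, serving all $M$ observables costs as much as serving one, up to a constant. When $M^{-1/2}\le\varepsilon\le1$, the cost grows essentially as $1/\varepsilon$, in contrast to the classical $1/\varepsilon^2$.

**General Pauli Families:** Mechanisms with classical output pay $M/\varepsilon^2$ for every family (Proposition 4). For general mechanisms at sufficiently high privacy, $M$ is replaced by the commutation index (Proposition 5). For $r$-body fermionic observables on $m$ modes, quantum output lowers the cost from $m^{2r}/\varepsilon^2$ to $m^r/\varepsilon^2$, up to logarithms, and this is optimal (Corollary 14).

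**Tools and Their Sources:** The main technical step is an inequality of Haagerup type [14] for a group built along a tree and twisted by Clifford generators (Lemma 11). Its proof combines two known ideas. One is the splitting of free-product operators into creation, annihilation and diagonal parts [15]. The other is that the doubled Majorana operators $\gamma_a\otimes\gamma_a$ commute [16]. Haagerup inequalities and strong convergence have been used before to construct channels that violate additivity [17], [18], [19]. Channels with nearly flat outputs that retain correlations with a reference system go back to [20].

## II. Notation and Preliminaries

### A. Notations

The input consists of $m$ qubits, and $d=2^m$. A *Pauli family* $\mathcal O=\{P_1,\dots,P_M\}$ is a set of distinct non-identity elements of $\{I,X,Y,Z\}^{\otimes m}$. The operator norm is $\|\cdot\|$. We often use
$$\Big\|\sum\nolimits_\xi A_\xi B_\xi\Big\|\le\Big\|\sum\nolimits_\xi A_\xi A_\xi^\dagger\Big\|^{1/2}\Big\|\sum\nolimits_\xi B_\xi^\dagger B_\xi\Big\|^{1/2}.\tag{1}$$

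The *commutation index* of $\mathcal O$ is
$$\Delta(\mathcal O):=\max_\rho\sum_{a=1}^M\operatorname{Tr}[P_a\rho]^2 .$$
It appears, with various normalizations, in [21], [22], [23]. It equals $M$ for a commuting family.

We write $\gamma_1,\dots,\gamma_M$ for a pairwise anticommuting Pauli family, and $\gamma_S$ for the product over $S\subseteq[M]$ in increasing order. For real $x$ we have $(\sum_ax_a\gamma_a)^2=|x|^2I$, and therefore
$$\sum\nolimits_a\operatorname{Tr}[\gamma_a\rho]^2\le1 .\tag{2}$$

For a group $G$, the identity is $\mathbf 1$, the group algebra is $\mathbb C[G]$, and $\lambda$ is the left regular representation on $\ell_2(G)$. A *right-angled Artin group* is generated by the vertices of a finite graph, subject only to the relations that adjacent vertices commute. This class contains the finitely generated free groups and is closed under direct and free products.

### B. Quantum Local Differential Privacy

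**Definition 1** (QLDP [4]). A channel $\mathcal A$ with finite-dimensional output is $(\varepsilon,\delta)$-QLDP if
$$\operatorname{Tr}[E\mathcal A(\rho)]\le e^\varepsilon\operatorname{Tr}[E\mathcal A(\rho')]+\delta$$
for all states $\rho,\rho'$ and all $0\le E\le I$. The case $\delta=0$ is called $\varepsilon$-QLDP, or pure privacy.

As in [1], the same channel acts on each copy, and the analyst may measure $\mathcal A(\rho)^{\otimes n}$ arbitrarily. The channel may depend on $\mathcal O$.

**Definition 2** (Sample Complexity). Let $n^*(\mathcal O,\beta,\eta,\varepsilon,\delta)$ be the least $n$ for which some $(\varepsilon,\delta)$-QLDP channel $\mathcal A$ has the following property. For each $a$, there is a measurement of $\mathcal A(\rho)^{\otimes n}$ that estimates $\operatorname{Tr}[P_a\rho]$ within $\beta$ with probability at least $1-\eta$, for every $\rho$.

Define $n^*_{\rm cl}$ in the same way, with $\mathcal A$ restricted to channels with classical output. Define $n^*_{\rm all}$ by requiring one measurement whose $M$ estimates are all accurate with probability at least $1-\eta$.

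Throughout, $\varepsilon\in(0,1]$ and $\beta,\eta\in(0,1/4]$, and $\delta=0$ unless stated otherwise. Implied constants are absolute unless stated otherwise. We set
$$n_0:=\ln(1/\eta)/\beta^2 .$$
By the median-of-means method, an unbiased single-copy estimator with second moment at most $v$ solves the task with $O(vn_0)$ copies.

We state our results for $n^*$. They hold for $n^*_{\rm all}$ up to logarithmic factors.

**Proposition 3.** For every $\mathcal O$, $\varepsilon$ and $\delta$,
$$n^*(\beta,\eta)\le n^*_{\rm all}(\beta,\eta)\le O\!\left(\ln\frac M\beta\,\ln\frac M{\beta\eta}\right)n^*(\beta/2,1/4).$$

This follows from dimension-free shadow tomography [24], [25]. See Appendix A.

## III. Privately Estimating a Family of Pauli Observables

We first show that the Pauli-measurement approach of [1] is optimal among mechanisms with classical output.

**Proposition 4** (Classical Output). Every family of $M$ Pauli observables has $n^*_{\rm cl}=\Theta(Mn_0/\varepsilon^2)$.

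With quantum output, the commutation relations matter.

**Proposition 5** (Quantum Output). Every family of $M$ Pauli observables satisfies
$$\Omega\!\left(\frac{\Delta(\mathcal O)}{\varepsilon^2}\,n_0\right)\le n^*\le O\!\left(\Big(\frac{\Delta(\mathcal O)}{\varepsilon^2}+M\Big)n_0\right).$$
In particular, the bounds match whenever $\varepsilon^2\le\Delta(\mathcal O)/M$.

Both propositions are proved in Appendix C. Our pure mechanisms with quantum output rely on the next two lemmas.

**Lemma 6.** Let $\mathcal A$ be a channel with output dimension $D$. For each Pauli operator $P$, including $I$, put $W_P:=D\mathcal A(P/d)$ and $w_P:=\operatorname{Tr}[W_P^2]/D$. Suppose that the $W_P$ are pairwise orthogonal in the Hilbert–Schmidt inner product, and that $\|D\mathcal A(\rho)-I\|\le\varepsilon/3$ for all states $\rho$. Then $\mathcal A$ is $\varepsilon$-QLDP, and $O(n_0/w_P)$ copies suffice to estimate $\operatorname{Tr}[P\rho]$.

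*Proof.* Privacy follows from $(1+\varepsilon/3)/(1-\varepsilon/3)\le e^\varepsilon$. Since $D\mathcal A(\rho)=\sum_P\operatorname{Tr}[P\rho]W_P$, the observable $W_P/w_P$ has mean $\operatorname{Tr}[P\rho]$. Since $D\mathcal A(\rho)\le2I$, its second moment is at most $2/w_P$. ∎

**Lemma 7.** Let $G$ be a right-angled Artin group, let $F\subset G$ be finite, and let $N\in\mathbb N$. There is a finite-dimensional unitary representation $\pi$ of $G$ such that $\operatorname{Tr}\pi(g)=0$ for $g\in F\setminus\{\mathbf 1\}$, and
$$\Big\|\sum_{g\in F}y_g\otimes\pi(g)\Big\|\le2\,\Big\|\sum_{g\in F}y_g\otimes\lambda(g)\Big\|$$
for all $N\times N$ matrices $y_g$.

This is a consequence of a theorem of Magee and Thomas [26]. See Appendix B.

## IV. Privately Estimating Anticommuting Observables

From now on $\mathcal O=\{\gamma_1,\dots,\gamma_M\}$, so that $\Delta(\mathcal O)=1$. At constant $\varepsilon$, Proposition 5 only places $n^*/n_0$ between $1$ and $M$. We show that neither end is correct.

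### A. Lower Bound

**Proposition 8.** If $0\le\delta\le\min\{\varepsilon^2,M^{-2}\}$, then
$$n^*\ge\Omega\!\left(\Big(\frac1{\varepsilon^2}+\frac{\sqrt M}\varepsilon\Big)n_0\right).$$

The proof uses positivity of the Choi operator to show that a channel which transmits all the $\gamma_a$ well must also transmit the products $i\gamma_a\gamma_b$. Products over disjoint pairs commute, so they can encode about $M/2$ classical bits. The mechanism has to protect these bits even though the analyst never asks about them. See Appendix D.

### B. Upper Bounds

Both of our mechanisms use the following estimate. Bounds related to part (b), for monomials of a fixed degree, appear in [21], [27].

**Lemma 9** (Two-Copy Bound).

(a) Let $\Gamma_1,\dots,\Gamma_k$ be anticommuting Hermitian unitaries. Let $(T_\xi)$ be a finite family of bounded operators, with sets $S_\xi\subseteq[k]$. Then for all unit vectors $\phi,\phi'$,
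$$\sum_\xi\big|\langle\phi|\Gamma_{S_\xi}\otimes T_\xi|\phi'\rangle\big|^2\le\sqrt2\max_{s\in\{\pm1\}^k}\Big\|\sum_\xi\Big(\prod_{t\in S_\xi}is_t\Big)T_\xi\otimes T_\xi^\dagger\Big\| .$$

(b) For every state $\rho$ and $z\ge0$, $\ \sum_Sz^{|S|}|\operatorname{Tr}[\gamma_S\rho]|^2\le\sqrt2\,(1+z^2)^{M/2}$.

(c) For every state $\rho$ and $j\ge1$, $\ \sum_{a\in[M]^j}|\operatorname{Tr}[\gamma_{a_1}\cdots\gamma_{a_j}\rho]|^2\le(4\sqrt{Mj})^j$.

See Appendix E for the proof.

#### 1) Using Random Sign Flips

When $\delta>0$ is allowed, a simple mechanism works. Let $\gamma_1,\dots,\gamma_M$ be the $M=2m$ Jordan–Wigner Majorana operators. Conjugation by $\gamma_a\gamma_{[M]}$ changes the sign of $\gamma_a$ and fixes the other generators. Apply this conjugation independently for each $a$ with probability $(1-\mu)/2$. The result is a Pauli channel $\mathcal N_\mu$ with $\mathcal N_\mu(\gamma_S)=\mu^{|S|}\gamma_S$.

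**Proposition 10.** For $\delta\in(0,1)$ there is a $\mu$ such that $\mathcal N_\mu$ is $(\varepsilon,\delta)$-QLDP and
$$O\!\left(\Big(\frac1{\varepsilon^2}+\frac{\sqrt M}\varepsilon\Big)\ln\frac e\delta\cdot n_0\right)$$
copies suffice to estimate any $\operatorname{Tr}[\gamma_a\rho]$.

The proof, in Appendix F, uses fermionic hypercontractivity [28].

This channel does not achieve the same rate with pure privacy. On the joint eigenstates of the operators $i\gamma_{2a-1}\gamma_{2a}$, it acts as $M/2$ independent randomized responses of bias $\mu^2$. Pure privacy therefore forces $\mu^2\le\varepsilon/M$. Classically one would now truncate the likelihood ratio. That operation is nonlinear in $\rho$, so it does not define a channel.

#### 2) A Mechanism with Pure Privacy

Fix $L\ge1$ and $\theta\in(0,1]$, and put $k=4^L$. Informally, the input is coupled weakly to $k$ probes, placed at the leaves of a 4-ary tree. At each internal node, a secret coin puts the subtree into one of two free copies.

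Let $G_0$ be the free group on $u_1,\dots,u_M$, and define
$$G_h:=G_{h-1}^4*G_{h-1}^4 .$$
Let $\iota_1,\iota_2$ be the inclusions of the two free factors. Define linear maps $\mathcal E_h:\mathbb C[G_0^{4^h}]\to\mathbb C[G_h]$ by
$$\mathcal E_0:=\mathrm{id},\qquad\mathcal E_h:=\tfrac12(\iota_1+\iota_2)\circ\mathcal E_{h-1}^{\otimes4}.$$
Each $\mathcal E_h$ is an average of injective group homomorphisms. These homomorphisms have a common left inverse, which identifies the two free factors at every level. Hence the elements $\mathcal E_h(g)$ have disjoint supports for distinct $g$.

Call $g=(g_t)_t\in G_0^{4^h}$ *short* if each reduced word $g_t$ has length $|g_t|\le2$. Its *shape* is $\nu(g):=(|g_t|)_t$, and $|g|=|\nu(g)|:=\sum_t|g_t|$. Write $g^1,\dots,g^4$ and $\nu^1,\dots,\nu^4$ for the four quarters of $g$ and $\nu$. The squared $\ell_2$ norm of $\mathcal E_h(g)$ is a function $\ell_h(\nu)$ of the shape, given by
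$$\ell_0\equiv1,\qquad\ell_h(0)=1,\qquad\ell_h(\nu)=\tfrac12\prod_{c=1}^4\ell_{h-1}(\nu^c)\quad(\nu\ne0).\tag{3}$$
In particular, $\ell_h(\nu)\ge2^{-h|\nu|}$.

Take anticommuting Hermitian unitary matrices $\Gamma_1,\dots,\Gamma_k$ on an auxiliary space. Let $\Gamma_\nu$ be the ordered product of the $\Gamma_t$ with $\nu_t=1$. Let $u_{a,t}\in G_0^k$ be $u_a$ in coordinate $t$. Define
$$R_t:=\frac1{\sqrt{1+\theta^2}}\Big(I+\frac\theta{\sqrt M}\sum_a\gamma_a^T\otimes\Gamma_t\otimes u_{a,t}\Big),\qquad J:=(R_k\cdots R_1)^\dagger(R_k\cdots R_1).$$

Apply Lemma 7 to $G_L$, with $N$ the size of the matrices $\Gamma_t$. For $F$, take all $f^{-1}f'$ with $f,f'$ in the union of the supports of $\mathcal E_L(g)$ over short $g$. Let $\pi$ be the resulting representation, and let $D:=N\dim\pi$. The mechanism $\mathcal A_{L,\theta}$ is the map with Choi operator
$$D^{-1}\,(\mathrm{id}\otimes\mathrm{id}\otimes\pi\circ\mathcal E_L)(J).\tag{4}$$
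This operator is positive because $\pi\circ\mathcal E_L$ is an average of $*$-homomorphisms. Privacy rests on the following inequality, whose constant does not depend on $M$.

**Lemma 11** (Haagerup-Type Inequality). There is an absolute constant $C_0\ge1$ with the following property. For all $L,j\ge1$ and all scalars $x_g$ indexed by the short $g\in G_0^k$ with $|g|=j$,
$$\Big\|\sum_gx_g\,\Gamma_{\nu(g)}\otimes\lambda(\mathcal E_L(g))\Big\|^2\le\Big(\frac{C_0L^32^L}{\sqrt j}\Big)^j\max_\nu\sum_{g:\,\nu(g)=\nu}|x_g|^2 .$$

See Appendix G for the proof. The factor $j^{-j/2}$ cancels the factor $j^{j/2}$ in Lemma 9(c). As a result, the contributions of all degrees to the output are bounded in operator norm by a geometric series.

**Proposition 12.** There are $L$ and $\theta$ for which $\mathcal A_{L,\theta}$ is a channel satisfying the hypotheses of Lemma 6, and for every $a$,
$$\frac1{w_{\gamma_a}}=O\!\left(\Big(\frac1{\varepsilon^2}+\frac{\sqrt M}\varepsilon\Big)\ln^3(2+\varepsilon^2M)\right).$$

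See Appendix H for the proof.

### C. Optimality

Propositions 8 and 12, together with Lemma 6, give the main result.

**Theorem 13** (Anticommuting Observables). There are absolute constants $c,C>0$ such that every family of $M$ pairwise anticommuting Pauli observables satisfies
$$c\Big(\frac1{\varepsilon^2}+\frac{\sqrt M}\varepsilon\Big)\frac{\ln(1/\eta)}{\beta^2}\;\le\;n^*\;\le\;C\Big(\frac1{\varepsilon^2}+\frac{\sqrt M}\varepsilon\Big)\ln^3(2+\varepsilon^2M)\,\frac{\ln(1/\eta)}{\beta^2}.$$
This holds for pure privacy, and more generally for $0\le\delta\le\min\{\varepsilon^2,M^{-2}\}$.

The mechanism also transmits products of the $\gamma_a$. Let $\mathcal F_r$ consist of the $\binom{2m}{2r}$ Pauli operators proportional to products of $2r$ distinct Jordan–Wigner Majorana operators. The families $\mathcal F_1,\dots,\mathcal F_r$ determine the $r$-body reduced density matrix of $m$ fermionic modes.

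**Corollary 14** (Fermionic Observables). For $\mathcal O=\mathcal F_r$ and $m\ge2r$, with constants depending only on $r$,
$$\Omega\!\left(\frac{m^r}{\varepsilon^2}n_0\right)\le n^*\le O\!\left(\frac{m^r\ln^{6r}m}{\varepsilon^2}n_0\right),\qquad n^*_{\rm cl}=\Theta\!\left(\frac{m^{2r}}{\varepsilon^2}n_0\right).$$

The proof is in Appendix H. The scaling $m^r$ is that of non-private fermionic classical shadows [29].

**Remark 15** (Entanglement Is Needed). For an anticommuting family, every entanglement-breaking mechanism needs $\Omega(Mn_0)$ copies, even without a privacy constraint (Appendix C). Optimal private mechanisms must therefore preserve entanglement once $\varepsilon^2M$ exceeds a large constant.

**Table I.** Sample complexity divided by $n_0$, under pure privacy. Entries marked † are tight up to logarithmic factors, and the others up to constants.

| Family | Classical output | Quantum output |
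|---|---|---|
| $M$ commuting | $M/\varepsilon^2$ | $M/\varepsilon^2$ |
| $M$ anticommuting | $M/\varepsilon^2$ | $1/\varepsilon^2+\sqrt M/\varepsilon$ † |
| Any $M$ Paulis, with $\varepsilon^2\le\Delta/M$ | $M/\varepsilon^2$ | $\Delta/\varepsilon^2$ |
| $r$-body fermionic, $r$ fixed | $m^{2r}/\varepsilon^2$ | $m^r/\varepsilon^2$ † |

## V. Conclusion and Future Work

The cost of privately estimating several observables depends on their commutation relations, and only a mechanism with quantum output can exploit this. At high privacy the cost is set by the commutation index. At moderate privacy, complete positivity forces the mechanism to carry information about products of the observables. For anticommuting families this produces the term $\sqrt M/\varepsilon$.

Three questions remain open. We do not know whether the logarithmic factor in Theorem 13 is necessary. Our pure mechanism has finite output dimension, but we give no bound on that dimension and no efficient circuit; the efficient mechanism of Proposition 10 needs $\delta>0$. Finally, the cost of a general Pauli family is undetermined when $\varepsilon^2\gg\Delta(\mathcal O)/M$.

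## Appendix

### A. Proof of Proposition 3

The first inequality is immediate. For the second we use [25, Theorem 1.1]. It states that, in any finite dimension, the expectations of $K$ known operators $0\le E\le I$ can all be estimated within $\alpha$, with probability at least $1-\eta$, from $O(\ln K\ln(K/\eta)/\alpha^2)$ copies.

Treat a block of $n^*(\beta/2,1/4)$ outputs as one copy, and put $o_a=\operatorname{Tr}[P_a\rho]$. For $t\in\frac\beta2\mathbb Z\cap[-2,2]$, let $E_{a,t}$ be the effect of the event that the $a$-th estimator returns at least $t$. Its expectation is at least $3/4$ if $t\le o_a-\beta/2$, and at most $1/4$ if $t>o_a+\beta/2$.

Estimate these $O(M/\beta)$ expectations within $1/5$. For each $a$, the largest $t$ whose estimate exceeds $1/2$ lies within $\beta$ of $o_a$. ∎

### B. Proof of Lemma 7

By [26, Theorem 1.1], $G$ has finite-dimensional unitary representations $\pi_n$ with $\|\pi_n(x)\|\to\|\lambda(x)\|$ for all $x\in\mathbb C[G]$. They define an injective $*$-homomorphism from the reduced C\*-algebra of $G$ into the algebra of bounded matrix sequences modulo null sequences. Such a map is isometric with matrix coefficients as well.

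Right-angled Artin groups are residually finite. Let $\pi'$ be the regular representation of a finite quotient in which every element of $F\setminus\{\mathbf 1\}$ is nontrivial. Then $\pi'\otimes\pi_n$ has trace zero on these elements. Moreover,
$$\limsup_n\Big\|\sum y_g\otimes\pi'(g)\otimes\pi_n(g)\Big\|=\Big\|\sum y_g\otimes\pi'(g)\otimes\lambda(g)\Big\|=\Big\|\sum y_g\otimes\lambda(g)\Big\|,$$
where the last equality is Fell's absorption principle.

The right side is a norm on the finite-dimensional space of tuples $(y_g)$. The functions on the left are Lipschitz, uniformly in $n$. By compactness of the unit sphere, $\pi=\pi'\otimes\pi_n$ works for large $n$. ∎

### C. Proofs of Propositions 4 and 5

Fix a channel $\mathcal A$ and put $\sigma=\mathcal A(I/d)$. Every output is supported on the support of $\sigma$, so we may assume $\sigma>0$. On Hermitian matrices, $\|W\|_\sigma:=\operatorname{Tr}[\sigma W^2]^{1/2}$ is a Euclidean norm. So is its dual $\|X\|_*:=\sup_{W\ne0}\operatorname{Tr}[XW]/\|W\|_\sigma$. For a Pauli operator $P\ne I$, define the quantum Fisher information
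$$f_P:=\|\mathcal A(P/d)\|_*^2 .$$
For a projective measurement $\{\Pi_y\}$, write $q_y=\operatorname{Tr}[\Pi_y\sigma]$ and $x_y=\operatorname{Tr}[\Pi_y\mathcal A(P/d)]$. Then $|x_y|\le q_y$. Optimizing over the eigenvalues of $W$ gives
$$f_P=\sup_{\{\Pi_y\}}\sum\nolimits_yx_y^2/q_y\le1 .\tag{5}$$

*From estimation to Fisher information.* An estimator for $P$ distinguishes the inputs $(I\pm2\beta P)/d$ with error at most $\eta$. By the Fuchs–van de Graaf inequality, the (squared) fidelity $F$ of the two outputs satisfies $F^n\le4\eta(1-\eta)$. The fidelity is attained by a projective measurement [30], so
$$\sqrt F=\sum\nolimits_y\sqrt{q_y^2-4\beta^2x_y^2}\ge1-4\beta^2f_P\ge e^{-8\beta^2f_P}.$$
Therefore
$$n\ge\frac1{16\beta^2f_P}\ln\frac1{4\eta(1-\eta)}=\Omega(n_0/f_P).\tag{6}$$

*Consequences of privacy.* Let $\mathcal A$ be $(\varepsilon,\delta)$-QLDP and put $p_y=\operatorname{Tr}[\Pi_y\mathcal A(\rho)]$. Then
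$$|p_y-q_y|\le2\varepsilon q_y+r_y,\qquad r_y:=(p_y-e^\varepsilon q_y)_++(e^{-\varepsilon}q_y-p_y)_+,\qquad\sum\nolimits_yr_y\le2\delta .$$
Measuring in the eigenbasis of a Hermitian $W$ gives
$$\big|\operatorname{Tr}[(\mathcal A(\rho)-\sigma)W]\big|\le2\varepsilon\|W\|_\sigma+2\delta\|W\| .\tag{7}$$
For $\rho=(I+P)/d$ we have $x_y=p_y-q_y$. Hence $x_y^2/q_y\le2\varepsilon|x_y|+r_y$ and $\sum_y|x_y|\le2\varepsilon+2\delta$. By (5),
$$f_P\le4\varepsilon^2+6\delta .\tag{8}$$

*Proof of Proposition 4.* A channel with classical output is a POVM. Write its elements as $q_y(I+T_y)$ with $\operatorname{Tr}T_y=0$. Pinching does not increase $\|W\|_\sigma$, so diagonal $W$ suffice in the definition of $f_P$. This gives
$$f_P=\sum\nolimits_yq_y\,(\operatorname{Tr}[T_yP]/d)^2 .\tag{9}$$
Pure privacy gives $\|T_y\|\le2\varepsilon$. By Parseval's identity, $\sum_Pf_P\le4\varepsilon^2$. Some $P\in\mathcal O$ thus has $f_P\le4\varepsilon^2/M$, and (6) gives the lower bound.

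For the upper bound, follow [1]: choose $a'$ uniformly, measure $P_{a'}$, and release $a'$ with a randomized response $y\in\{\pm1\}$. The estimator $M1_{\{a'=a\}}\,y/\tanh(\varepsilon/2)$ is unbiased for $\operatorname{Tr}[P_a\rho]$. Its second moment is $O(M/\varepsilon^2)$. ∎

For Remark 15, an entanglement-breaking channel can be simulated from the outcome of a POVM, so it suffices to treat POVMs. Each $(I+T_y)/d$ is a state. Hence (2) and (9) give $\sum_af_{\gamma_a}\le1$, and (6) applies.

*Proof of Proposition 5.* Let $\rho$ attain $\Delta(\mathcal O)$, and let $Q$ be a uniformly random Pauli operator. Then
$$\mathcal A(Q\rho Q)-\sigma=\sum_{P\ne I}\pm\operatorname{Tr}[P\rho]\,\mathcal A(P/d),$$
with pairwise uncorrelated signs. By (7), the left side has $\|\cdot\|_*$-norm at most $2\varepsilon$. Averaging its square gives $\sum_{P\ne I}\operatorname{Tr}[P\rho]^2f_P\le4\varepsilon^2$. Some $P\in\mathcal O$ thus has $f_P\le4\varepsilon^2/\Delta(\mathcal O)$, and (6) gives the lower bound.

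For the upper bound, let $u$ range over the $2M$ letters $u_a^{\pm1}$ of the free group $G_0$. Let $c_u$ be $\lambda(u)$ followed by the projection onto the reduced words that begin with $u$. Then
$$\lambda(u)=c_u+c_{u^{-1}}^\dagger,\qquad\sum\nolimits_uc_uc_u^\dagger\le I,\qquad c_u^\dagger c_v=0\quad(u\ne v).\tag{10}$$
Take $\pi$ from Lemma 7, with $N=d$ and $F$ the words of length at most two. Put $s_a=\pi(u_a)+\pi(u_a)^\dagger$ and $D=\dim\pi$. By (1) and (10), Hermitian $d\times d$ matrices $y_a$ satisfy
$$\Big\|\sum\nolimits_ay_a\otimes s_a\Big\|\le4\sqrt2\,\Big\|\sum\nolimits_ay_a^2\Big\|^{1/2}.$$
Define
$$\mathcal A(\rho):=\frac1D\Big(\operatorname{Tr}[\rho]\,I+\mu\sum_a\operatorname{Tr}[P_a\rho]\,s_a\Big),\qquad\mu:=\min\Big\{\frac1{6\sqrt M},\frac\varepsilon{18\sqrt{\Delta(\mathcal O)}}\Big\}.$$
This map preserves the trace. Taking $y_a=P_a^T$ shows that its Choi operator is positive. Taking $y_a=\operatorname{Tr}[P_a\rho]I$ shows that $\|D\mathcal A(\rho)-I\|\le\varepsilon/3$. Lemma 6 applies with $w_{P_a}=2\mu^2$. ∎

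### D. Proof of Proposition 8

Keep the notation of Appendix C and let $f=\min_af_{\gamma_a}$. Choose Hermitian $B_a$ with $\|B_a\|_\sigma\le1$ and $\operatorname{Tr}[\mathcal A(\gamma_a/d)B_a]\ge\sqrt f$. By complete positivity,
$$\omega(Y^T\otimes W):=\operatorname{Tr}[\mathcal A(Y/d)W]$$
defines a state. Put
$$H=\sum_a\gamma_a^T\otimes B_a,\qquad Q=\frac1M\sum_aB_a^2,\qquad R=(I+Q)^{-1}.$$
The factor $R$ lets us avoid assumptions on the fourth moments of the $B_a$. By the Cauchy–Schwarz inequality,
$$M^2f\le\omega(H)^2\le\omega(I\otimes R^{-1})\,\omega\big(H(I\otimes R)H\big)\le2\,\omega\big(H(I\otimes R)H\big).$$
Define the Hermitian operators $Z_{ab}=i\gamma_a\gamma_b$ and $Y_{ab}=i(B_aRB_b-B_bRB_a)$. Then
$$H(I\otimes R)H=\sum_aI\otimes B_aRB_a+\sum_{a<b}Z_{ab}^T\otimes Y_{ab}.$$
Since $R\le I$, we obtain
$$M^2f\le2M+2\sum_{a<b}\operatorname{Tr}[\mathcal A(Z_{ab}/d)\,Y_{ab}].\tag{11}$$

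We need two bounds on the $Y_{ab}$. From $R^{1/2}B_a^2R^{1/2}\le MI$ we get $\|Y_{ab}\|\le2M$. From $RQR\le I/4$ we get
$$\sum_{a<b}\|Y_{ab}\|_\sigma^2\le2\sum_{a,b}\operatorname{Tr}[\sigma B_bRB_a^2RB_b]=2M\sum_b\operatorname{Tr}[\sigma B_bRQRB_b]\le\frac{M^2}2 .$$

Let $\mathcal M$ be a matching on $[M]$. The operators $Z_{ab}$ with $ab\in\mathcal M$ commute, and their nonempty products are traceless. Hence, for signs $z_{ab}$,
$$\rho_z=\frac1d\prod_{ab\in\mathcal M}(I+z_{ab}Z_{ab})$$
is a state. Let $W_z=\sum_{ab\in\mathcal M}z_{ab}Y_{ab}$. Averaging (7) over uniform signs gives
$$\sum_{ab\in\mathcal M}\operatorname{Tr}[\mathcal A(Z_{ab}/d)Y_{ab}]=\mathbb E_z\operatorname{Tr}[(\mathcal A(\rho_z)-\sigma)W_z]\le2\varepsilon\Big(\sum_{ab\in\mathcal M}\|Y_{ab}\|_\sigma^2\Big)^{1/2}+4\delta M|\mathcal M| .$$

The pairs $a<b$ can be partitioned into at most $M$ matchings. By Cauchy–Schwarz, the sum in (11) is therefore at most $\sqrt2\,\varepsilon M^{3/2}+2\delta M^3$. It follows that
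$$f\le\frac2M+\frac{3\varepsilon}{\sqrt M}+4\delta M .$$
If $\varepsilon\ge M^{-1/2}$, this gives $f\le9\varepsilon/\sqrt M$. In all cases, (8) gives $f\le10\varepsilon^2$. Thus $f\le10\min\{\varepsilon^2,\varepsilon/\sqrt M\}$, and (6) completes the proof. ∎

### E. Proof of Lemma 9

(a) Put $A_\xi=\Gamma_{S_\xi}\otimes T_\xi$. Since $\Gamma_S^\dagger=i^{|S|(|S|-1)}\Gamma_S$, we have
$$\prod_{t\in S}(i\,\Gamma_t\otimes\Gamma_t)=i^{|S|^2}\,\Gamma_S\otimes\Gamma_S^\dagger .$$
The operators $\Gamma_t\otimes\Gamma_t$ commute and have eigenvalues $\pm1$. Diagonalizing them shows that the norm of $K:=\sum_\xi i^{|S_\xi|^2}A_\xi\otimes A_\xi^\dagger$ is at most the maximum in the statement. On the other hand,
$$\langle\phi\otimes\phi'|K|\phi'\otimes\phi\rangle=\sum_{|S_\xi|\text{ even}}|\langle\phi|A_\xi|\phi'\rangle|^2+i\sum_{|S_\xi|\text{ odd}}|\langle\phi|A_\xi|\phi'\rangle|^2 .$$
The sum of the real and imaginary parts is at most $\sqrt2\|K\|$.

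(b) By convexity we may take $\rho$ pure. Apply (a) with $\Gamma_a=\gamma_a$ and scalars $T_S=z^{|S|/2}$. The maximum equals $|\prod_a(1+izs_a)|=(1+z^2)^{M/2}$.

(c) Call the sum $\Sigma_j$. A product $\gamma_{a_1}\cdots\gamma_{a_j}$ equals $\pm\gamma_S$, where $S$ is the set of indices that occur an odd number of times. For $x>0$, part (b) with $z=\tanh x$ gives
$$\sum_{j\ge0}\frac{\Sigma_jx^j}{j!}=\sum_S(\sinh x)^{|S|}(\cosh x)^{M-|S|}\,|\operatorname{Tr}[\gamma_S\rho]|^2\le\sqrt2\,(\cosh2x)^{M/2}\le\sqrt2\,e^{Mx^2}.$$
Taking $x^2=j/M$ and using $j!\le j^j$ yields $\Sigma_j\le\sqrt2\,e^j(Mj)^{j/2}\le(4\sqrt{Mj})^j$. ∎

### F. Proof of Proposition 10

Let $\|Y\|_p=(\operatorname{Tr}|Y|^p/d)^{1/p}$. The Carlen–Lieb theorem [28] gives $\|\mathcal N_t(Y)\|_p\le\|Y\|_2$ for $p\ge2$ and $0\le t\le(p-1)^{-1/2}$. Set
$$p=\ln(e^2/\delta),\qquad v=\tfrac1{100}\min\{\varepsilon^2,\varepsilon/\sqrt M\},\qquad\mu^2=v/p .$$
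Let $Y=d\,\mathcal N_\mu(\rho)-I$. Since $\mathcal N_\mu=\mathcal N_{1/\sqrt p}\circ\mathcal N_{\sqrt v}$,
$$\|Y\|_p^2\le\sum_{S\ne\emptyset}v^{|S|}|\operatorname{Tr}[\gamma_S\rho]|^2\le v+3v^2M\le\Big(\frac\varepsilon{3e}\Big)^2 .$$
Here we used (2) for $|S|=1$. For $|S|\ge2$ we used $v^{|S|}\le v^2M\cdot M^{-|S|/2}$ and Lemma 9(b) with $z=M^{-1/2}$.

The spectral part of $Y$ outside $[-\varepsilon/3,\varepsilon/3]$ has $\|\cdot\|_1$-norm at most $(3/\varepsilon)^{p-1}\|Y\|_p^p\le e^{-p}$. Hence, for every $0\le E\le I$ and every $\rho$,
$$\Big|\operatorname{Tr}[E\mathcal N_\mu(\rho)]-\frac{\operatorname{Tr}E}d\Big|\le\frac\varepsilon3\cdot\frac{\operatorname{Tr}E}d+e^{-p}.$$
This implies $(\varepsilon,\delta)$-QLDP, because $(1+e^\varepsilon)e^{-p}\le\delta$. The observable $\gamma_a/\mu$ is unbiased and has second moment $p/v$. ∎

### G. Proof of Lemma 11

We may assume $j\le2k$. Let $l$ be the largest integer with $4^l\le j$, and put
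$$H=L-l,\qquad q=L+2,\qquad p=1-\frac1q,\qquad\tau_h=\frac{2^{h-H}}q\quad(0\le h\le H).$$
Then $0\le H\le L$ and $2^H\le2^{L+1}/\sqrt j$. The plan is to expand the operators $\lambda(\mathcal E_h(g))$ in auxiliary families for which the right side of Lemma 9(a) is bounded.

**Step 1: One free product.** Let $G'=G_{h-1}^4$. For $b\in\{1,2\}$, let $\mathcal H_b\subset\ell_2(G_h)$ be spanned by the reduced words that do not begin in the $b$-th free factor. The map $g\otimes w\mapsto\iota_b(g)w$ identifies $\ell_2(G')\otimes\mathcal H_b$ with $\ell_2(G_h)$. Under this identification, $\lambda(\iota_b(x))=\lambda(x)\otimes I_{\mathcal H_b}$.

Let $\Pi=I-|\mathbf 1\rangle\langle\mathbf 1|$ on $\ell_2(G')$. If $x\in\mathbb C[G']$ has zero coefficient at $\mathbf 1$, then
$$\lambda(x)=\Pi\lambda(x)\Pi+|x\rangle\langle\mathbf 1|+|\mathbf 1\rangle\langle x^\dagger| .$$
Define
$$\Phi(Y)=\langle\mathbf 1|Y|\mathbf 1\rangle\,|\mathbf 1\rangle\langle\mathbf 1|+\sum_b\Pi Y\Pi\otimes I_{\mathcal H_b},\qquad c(x)=\sum_b|x\rangle\langle\mathbf 1|\otimes I_{\mathcal H_b}.$$
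The map $\Phi$ is completely positive. It is unital because each nontrivial word begins in exactly one free factor. For $x$ as above,
$$\lambda(\iota_1(x)+\iota_2(x))=\Phi(\lambda(x))+c(x)+c(x^\dagger)^\dagger .$$

The two summands of $c(x)$ have orthogonal ranges. Hence $c(x)^\dagger c(x')$ is $\langle x|x'\rangle$ times the sum of the projections onto $\mathcal H_1$ and $\mathcal H_2$. It follows that $\sum_\xi c(x_\xi)c(x_\xi)^\dagger\le2I$ for every orthonormal family $(x_\xi)$ orthogonal to $\mathbf 1$.

For short $g\ne\mathbf 1$ of shape $\nu$, the elements $\mathcal E_{h-1}^{\otimes4}(g)$ are orthogonal to $\mathbf 1$ and to each other, and have squared norm $2\ell_h(\nu)$. Put $C_g=c(\mathcal E_{h-1}^{\otimes4}(g))/(2\sqrt{\ell_h(\nu)})$. Then
$$\lambda(\mathcal E_h(g))=\tfrac12\Phi\Big(\bigotimes_{c=1}^4\lambda(\mathcal E_{h-1}(g^c))\Big)+\sqrt{\ell_h(\nu)}\,\big(C_g+C_{g^{-1}}^\dagger\big),\qquad\sum_gC_gC_g^\dagger\le I.\tag{12}$$

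At height $0$ we use (10). For a reduced word $uv$ it gives
$$\lambda(uv)=c_uc_v+c_uc_{v^{-1}}^\dagger+(c_{v^{-1}}c_{u^{-1}})^\dagger .\tag{13}$$

**Step 2: The auxiliary families.** For each shape $\nu$ at height $h\le H$, we define an indexed family $\mathcal T_h(\nu)$ of operators on $\ell_2(G_h)$. Set $\mathcal T_h(0)=\{I\}$ and
$$\mathcal T_0(1)=\{\sqrt{\tau_0}\,c_u,\ \sqrt{\tau_0}\,c_u^\dagger\}_u,\qquad\mathcal T_0(2)=\{\tau_0c_uc_v,\ \tau_0(c_uc_v)^\dagger,\ \tau_0c_uc_v^\dagger\}_{u,v}.$$
For $\nu\ne0$, let $[\nu]=1$ if $|\nu|$ is odd and $[\nu]=2$ if $|\nu|$ is even. For $h\ge1$ and $\nu\ne0$, the family $\mathcal T_h(\nu)$ consists of:

- the operators $\sqrt p\,\Phi(T_1\otimes\cdots\otimes T_4)$, with $T_c\in\mathcal T_{h-1}(\nu^c)$;
- the operators $\tau_h^{[\nu]/2}C_g$ and $\tau_h^{[\nu]/2}C_g^\dagger$, with $\nu(g)=\nu$.

By (10), (12) and (13), there are scalar matrices $U=U_h(\nu)$ such that
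$$\lambda(\mathcal E_h(g))=\sum_{T\in\mathcal T_h(\nu)}U_{gT}\,T\quad\text{whenever }\nu(g)=\nu,\qquad\|U\|^2\le\zeta_h(\nu).\tag{14}$$
Here $\zeta_h(0)=1$, $\zeta_0(1)=2/\tau_0$, $\zeta_0(2)=3/\tau_0^2$, and for $h\ge1$ and $\nu\ne0$,
$$\zeta_h(\nu)=\frac1{4p}\prod_c\zeta_{h-1}(\nu^c)+2\ell_h(\nu)\,\tau_h^{-[\nu]}.\tag{15}$$
Indeed, at height $0$ the rows of $U$ have disjoint supports. At height $h\ge1$, the matrix $U$ has two blocks of columns. The first is $(2\sqrt p)^{-1}\bigotimes_cU_{h-1}(\nu^c)$. The second has rows with disjoint supports, each of squared length $2\ell_h(\nu)\tau_h^{-[\nu]}$. The contributions of the two blocks to $UU^\dagger$ add, which gives (15).

**Step 3: The two-copy operators are bounded.** For $s\in\{\pm1\}^{4^h}$, define
$$K_h(s)=\sum_\nu\Big(\prod_{t:\,\nu_t=1}is_t\Big)\sum_{T\in\mathcal T_h(\nu)}T\otimes T^\dagger,\qquad N_h=\max\{1,\max\nolimits_s\|K_h(s)\|\}.$$
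The phase in parentheses is multiplicative over the quarters of $\nu$. It is $\pm i$ when $|\nu|$ is odd and $\pm1$ when $|\nu|$ is even.

By (1), $\|\sum_\xi\pm A_\xi\otimes A_\xi^\dagger\|\le1$ whenever $\sum_\xi A_\xi A_\xi^\dagger\le I$. This applies to the families $(c_u)$, $(c_uc_v)$ and $(C_g)$. Also by (1), the operator
$$\sum_{u,v}c_uc_v^\dagger\otimes c_vc_u^\dagger=\sum_{u,v}(c_u\otimes c_v)(c_v\otimes c_u)^\dagger$$
has norm at most $1$.

Consequently $K_0(s)=I+i\tau_0A+\tau_0^2B$, with $A$ Hermitian, $\|A\|\le2$ and $\|B\|\le3$. Hence $N_0\le\sqrt{1+4\tau_0^2}+3\tau_0^2\le1+4q\tau_0^2$.

For $h\ge1$, after reordering tensor factors,
$$K_h(s)=p\,(\Phi\otimes\Phi)\Big(\bigotimes_cK_{h-1}(s^c)\Big)+\Big(\frac Iq+i\tau_hA\Big)+\tau_h^2B,$$
with $A$ Hermitian and $\|A\|,\|B\|\le2$. The map $\Phi\otimes\Phi$ is a contraction. Because $A$ is Hermitian, the middle term has norm at most
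$$\sqrt{q^{-2}+4\tau_h^2}\le q^{-1}+2q\tau_h^2 .$$
This is where anticommutation helps: the odd terms cost $\tau_h^2$ rather than $\tau_h$. We obtain $N_h\le N_{h-1}^4(1+4q\tau_h^2)$, and so
$$\ln N_H\le\sum_{h=0}^H4^{H-h}\cdot4q\tau_h^2=\frac{4(H+1)}q\le4 .\tag{16}$$

**Step 4: Summing over shapes.** For $z>0$, let $\Lambda_h(z)=\sum_{\nu\ne0}\ell_h(\nu)z^{|\nu|}$. By (3),
$$\Lambda_0=z+z^2,\qquad\Lambda_h=\tfrac12\big((1+\Lambda_{h-1})^4-1\big).$$
If $\Lambda_{h-1}<1/2$, then $\Lambda_h\le2\Lambda_{h-1}/(1-2\Lambda_{h-1})$. Thus $1/\Lambda_h\ge1/(2\Lambda_{h-1})-1$, and this holds trivially when $\Lambda_{h-1}\ge1/2$. Iterating gives
$$\frac1{\Lambda_h}+2\ge2^{-h}\Big(\frac1{\Lambda_0}+2\Big)\ge\frac{2^{-h}}z .$$
Hence $\Lambda_h(z_h)\le1$ at $z_h:=2^{-h}/3$.

Now fix
$$\alpha=\frac1{3e^5q^2},\qquad z=\frac\alpha{3q2^H},\qquad Z_h=\sum_{\nu\ne0}\zeta_h(\nu)z^{|\nu|}.$$
We have $z=\alpha\tau_hz_h$ for every $h\le H$. Since $|\nu|\ge[\nu]$ and $\alpha,\tau_h\le1$,
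$$\sum_{\nu\ne0}\ell_h(\nu)\,\tau_h^{-[\nu]}z^{|\nu|}\le\alpha\Lambda_h(z_h)\le\alpha .$$
It follows that $Z_0\le3\alpha$ and, by (15),
$$Z_h\le\frac{(1+Z_{h-1})^4-1}{4p}+3\alpha .$$
If $Z_{h-1}\le1/q$, the right side is at most $p^{-1}(1+1/q)^3Z_{h-1}+3\alpha\le e^{5/q}Z_{h-1}+3\alpha$. By induction,
$$Z_h\le3\alpha(h+1)e^{5h/q}\le1/q\qquad(0\le h\le H).\tag{17}$$

**Step 5: Conclusion.** The map $\mathcal E_L$ is $\mathcal E_H^{\otimes4^l}$ followed by an average of injective homomorphisms $G_H^{4^l}\to G_L$. The regular representation of a group restricts to a multiple of the regular representation of any subgroup. By the triangle inequality, it therefore suffices to bound the norm of
$$X=\sum_gx_g\,\Gamma_{\nu(g)}\otimes\bigotimes_{v=1}^{4^l}\lambda(\mathcal E_H(g^{(v)})),$$
where $g^{(v)}$ is the $v$-th block of $4^H$ coordinates.

Let $\mathcal T(\nu)$ be the family of tensor products of members of the $\mathcal T_H(\nu^{(v)})$. Let $\chi=\max_\nu\sum_{\nu(g)=\nu}|x_g|^2$. By (14), we can write $X=\sum_\nu\sum_{T\in\mathcal T(\nu)}y_T\,\Gamma_\nu\otimes T$ with
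$$\sum|y_T|^2\le\chi\sum_{|\nu|=j}\prod_v\zeta_H(\nu^{(v)})\le\chi\,z^{-j}(1+Z_H)^{4^l}.$$

Apply Lemma 9(a) to the union of the families $\mathcal T(\nu)$ over all shapes. The operator on its right side is $\bigotimes_vK_H(s^{(v)})$. By Cauchy–Schwarz, (16), (17) and $4^l\le j$,
$$\|X\|^2\le\sqrt2\,N_H^{4^l}\sum|y_T|^2\le\sqrt2\,(2e^4/z)^j\,\chi .$$
Finally, $1/z=9e^5q^32^H=O(L^32^L/\sqrt j)$. ∎

### H. Proofs of Proposition 12 and Corollary 14

**The coefficients of $J$.** Put $A_{a,t}=\gamma_a^T\otimes\Gamma_t$. Consider $A\otimes g$, where $A$ is a product of operators $A_{b,t'}$ with $t'>t$, and $g$ is trivial in the coordinates up to $t$. Then
$$\begin{aligned}(1+\theta^2)\,R_t^\dagger(A\otimes g)R_t={}&\Big(A+\frac{\theta^2}M\sum_aA_{a,t}AA_{a,t}\Big)\otimes g\\&+\frac\theta{\sqrt M}\sum_a\big(AA_{a,t}\otimes gu_{a,t}+A_{a,t}A\otimes gu_{a,t}^{-1}\big)\\&+\frac{\theta^2}M\sum_{a\ne b}A_{a,t}AA_{b,t}\otimes gu_{a,t}^{-1}u_{b,t}.\end{aligned}$$
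The group elements on the right are distinct. Since $A_{a,t}AA_{a,t}=\pm A$, the first bracket is $A$ times a scalar of modulus at most $1+\theta^2$. This scalar equals $1+\theta^2$ when $A=I$.

For short $g$, let $\gamma_g=\gamma_{a_1}\cdots\gamma_{a_j}$, where $a_1,\dots,a_j$ are the indices of the letters of $g$ in order. Applying the expansion for $t=k,\dots,1$ gives
$$J=\sum_{g\text{ short}}\kappa_g\,\gamma_g^T\otimes\Gamma_{\nu(g)}\otimes g,\qquad\kappa_{\mathbf 1}=1,\qquad|\kappa_g|\le(\theta/\sqrt M)^{|g|}.\tag{18}$$

Call $g$ *simple* if it is a product of letters $u_{a,t}$ with distinct indices $a$ and distinct coordinates $t$. For $t\ne t'$, the operators $A_{a,t}$ and $A_{b,t'}$ commute unless $a=b$. Let $g$ be simple with $|g|=j$. Each empty coordinate then contributes a factor of at least $1-2j\theta^2/M$ to $|\kappa_g|$. Each occupied coordinate contributes at least $\theta/(2\sqrt M)$. Hence
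$$|\kappa_g|\ge\frac12\Big(\frac\theta{2\sqrt M}\Big)^j\qquad\text{if }4jk\theta^2\le M.\tag{19}$$

**The channel.** By (4) and (18),
$$D\,\mathcal A_{L,\theta}(\rho)=\sum_g\kappa_g\operatorname{Tr}[\gamma_g\rho]\;\Gamma_{\nu(g)}\otimes\pi(\mathcal E_L(g)).$$
By the choice of $F$, the operators $\Gamma_{\nu(g)}\otimes\pi(\mathcal E_L(g))$ are orthogonal for the normalized trace, with squared norms $\ell_L(\nu(g))$. Those with $g\ne\mathbf 1$ are thus traceless, so $\mathcal A_{L,\theta}$ preserves the trace.

Each $\gamma_g$ is a phase times exactly one Pauli operator. Hence the operators $W_P$ of Lemma 6 are pairwise orthogonal, and
$$w_P=\sum_{g:\,\gamma_g\propto P}|\kappa_g|^2\,\ell_L(\nu(g)).\tag{20}$$

**The parameters.** Let $L$ be the least positive integer with $2^L\ge\varepsilon\sqrt M$. Then $2^L\le2\sqrt M$ and $L=O(\ln(2+\varepsilon^2M))$. Set
$$y=\frac1{100}\min\{\varepsilon,\varepsilon^2\sqrt M\},\qquad\theta^2=\frac{y\sqrt M}{8C_0L^32^L}.$$
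Then $\theta\le1$ and $k\theta^2/M\le1/(400L^3)$. So (19) applies whenever $j\le100L^3$.

**Privacy.** Fix $\rho$ and put $x_g=\kappa_g\operatorname{Tr}[\gamma_g\rho]$. For a fixed shape of size $j$, each index sequence $(a_1,\dots,a_j)$ comes from at most $2^j$ elements $g$. By (18) and Lemma 9(c),
$$\sum_{g:\,\nu(g)=\nu}|x_g|^2\le\Big(\frac{2\theta^2}M\Big)^j(4\sqrt{Mj})^j=\Big(\frac{8\theta^2\sqrt j}{\sqrt M}\Big)^j.$$
By Lemma 11, the degree-$j$ part of the output has norm at most $y^{j/2}$ in the regular representation. For $j=1$, using (2) in place of Lemma 9(c) gives the bound $(y/\sqrt M)^{1/2}\le\varepsilon/10$. By Lemma 7,
$$\|D\,\mathcal A_{L,\theta}(\rho)-I\|\le2\Big(\frac\varepsilon{10}+\sum_{j\ge2}y^{j/2}\Big)\le2\Big(\frac\varepsilon{10}+\frac\varepsilon{90}\Big)\le\frac\varepsilon3 .$$

**Utility.** Keep only the $k$ elements $g=u_{a,t}$ in (20). By (3) and (19),
$$w_{\gamma_a}\ge k\cdot\frac{\theta^2}{16M}\cdot2^{-L}=\frac y{128\,C_0L^3\sqrt M}=\Omega\!\left(\frac{\min\{\varepsilon/\sqrt M,\ \varepsilon^2\}}{L^3}\right).$$
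This proves Proposition 12. ∎

*Proof of Corollary 14.* The formula for $n^*_{\rm cl}$ is Proposition 4. The products of $r$ of the $m$ operators $i\gamma_{2a-1}\gamma_{2a}$ commute, so $\Delta(\mathcal F_r)\ge\binom mr$. Proposition 5 then gives the lower bound.

For the upper bound, put $M=2m$ and $j=2r$, and take the channel above with privacy parameter $1$. Then $k\ge M\ge2j$. We may assume $j\le100L^3$, because Proposition 4 covers the finitely many remaining values of $m$.

For $|S|=j$, at least $(k/2)^j$ simple elements $g$ have index set $S$. By (3), (19) and (20), the Pauli operator $P\propto\gamma_S$ satisfies
$$w_P\ge\Big(\frac k2\Big)^j\cdot\frac14\Big(\frac{\theta^2}{4M}\Big)^j2^{-Lj}=\frac14\Big(\frac{2^L\theta^2}{8M}\Big)^j=\Omega\!\left(\frac1{m^r\ln^{6r}m}\right).$$

Now apply this channel with probability $\varepsilon$, and output $I/D$ otherwise. This multiplies $D\mathcal A(\rho)-I$ by $\varepsilon$, and multiplies each $W_P$ with $P\ne I$ by $\varepsilon$. Orthogonality is preserved because these $W_P$ are traceless. Lemma 6 applies with $\varepsilon^2w_P$ in place of $w_P$, which gives the upper bound. ∎
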